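# Sharp Depth Dependence for Markov Nested Causal Bandits via Subtree Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

An episode of a nested causal bandit is a tree: each decision spawns $I$ faster decisions, over $L$ levels, and the learner updates only once the tree is complete. We determine what depth costs for *Markov* instances, in which each context or reward depends only on the preceding context and action, with one outermost decision per episode. Fix $S\ge2$ contexts, $A\ge2$ actions, $I\ge2$ and binary rewards. Over $K$ episodes, the minimax regret in mean reward is
$$\min\{K,(S-1)\tau(L)\}\pm O(\sqrt K\log 2K),$$
uniformly in $L$. Here $\tau(L)$ is $0$ if $A<I$, the iterated logarithm $\log^*L$ if $A=I$, and an explicit multiple of $\log L$ if $A>I$. The minimax excess risk obeys the same formula divided by $K$. These statements concern policies that pass information only from parent to child.

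Nested Causal Thompson Sampling, like every rule that plays one deterministic policy per episode, has worst-case regret $\Omega(\min\{K,L\})$. Handing rare subtrees to a uniform controller closes the gap in Bayesian regret, for every prior. This upper bound extends to continuous contexts under bounded width and dimension.

## 1 Introduction

Learning in a decision hierarchy is paid for in outer decisions. A production batch or a growing season is expensive, and the many small choices inside it come with it. Woydt and Zuercher [1] model such problems as *Nested Contextual Causal Bandits* (NCCBs). They propose *Nested Causal Thompson Sampling* (NCTS), which follows a single sampled model throughout an episode, and they certify policies from logged data. Their excess-risk bound grows with the product of the per-level overlaps, which is $A^L$ for uniform logging over $A$ actions and $L$ levels. They offer NCTS as a baseline and do not analyse its regret. How many episodes does a deep hierarchy cost a learner that may design its own log?

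We answer this for Markov NCCBs with one outermost decision per episode, a common branching factor $I\ge2$ and $A\ge2$ actions per level. Depth enters only through
$$
\tau(L)=\begin{cases}0,&A<I,\\ \log^*L,&A=I,\\ \dfrac{\log L}{\log\gamma}\quad\text{with }\gamma=\dfrac{\log A}{\log(A/I)},&A>I.\end{cases}\tag{1}
$$
Every level that has been learned multiplies the number of experiments that can be run below it. NCTS can waste this growth by repeating one experiment on every branch.

**Contributions.** *Lower bounds.* With $S$ contexts per level, every learner using parent-to-child policies has worst-case regret at least $\min\{K,(S-1)\tau(L)\}-O(\sqrt K)$. NCTS has $\Omega(\min\{K,L\})$ (Theorem 3). *Algorithm.* SCOUT adds one coin per decision to NCTS. Under Assumptions 1 and 2, its Bayesian regret is at most $(S-1)\tau(L)+O(\sqrt K\log 2K)$ (Theorem 2). *Minimax law.* For finite contexts and binary rewards the bounds match, including the coefficient $S-1$. They also determine the excess risk under the best adaptive logging (Theorem 1).

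## 2 Related Work

**Causal bandits and posterior sampling.** NCTS [1] is the nested analogue of posterior sampling for reinforcement learning [2]. Elahi et al. [3] bound the Bayesian regret of Thompson sampling in causal bandits without nesting. Dimakopoulou and Van Roy [4] observe that concurrent agents need both diversity and commitment. Our parallel decisions also share their ancestors, so the available diversity depends on the depth.

**Branching trajectories.** The closest model is that of Du and Chen [5], whose episodes are also trees. Their algorithms assume at most one triggered child per node in expectation, and their regret is polynomial in the horizon. We study growing trees with rewards averaged over the leaves, as in [1].

**Limited adaptivity.** The closest lower bounds are those of Huang et al. [6] and Zhang et al. [7]. With polynomially large batches, a horizon-$H$ problem needs $\widetilde\Omega(H)$ policy updates, because each batch advances an information frontier by only logarithmically many layers. We borrow their frontier argument. In our setting the batch size at a layer grows with its depth, which produces the three regimes of (1). Following a policy and then acting uniformly also appears in [6, 7]. Committing to an exploratory deviation resembles temporally extended $\epsilon$-greedy exploration [8].

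**Coverage and proof tools.** Assumption 1 is a pushforward coverage condition of the kind used in [9]. Lemma 6 adapts the coverability potential of [10]. We also use the known-state simulation argument of [11], an antisymmetric total-variation test in the style of [12], and the classical survival recursion for critical branching processes [13]. We prove the versions we need.

## 3 Preliminaries

**Episodes as trees.** We index levels by depth $d=1,\dots,L$, outermost first; this is level $L+1-d$ in [1]. There is one root, and each node at depth $d<L$ has $I$ children. Depth $d$ therefore has $N_d=I^{d-1}$ nodes. We set $N_0=1$.

**Thompson sampling.** The true parameter $\theta^*$ is drawn from a prior. Before episode $k$, the learner draws $\theta^{(k)}$ from the exact posterior. Given the earlier episodes, $\theta^*$ and $\theta^{(k)}$ are independent and identically distributed.

**Notation.** Total variation is $\mathrm{TV}\in[0,1]$. The number of applications of $\log_2$ needed to bring $L$ to at most $1$ is $\log^*L$. Constants $C$ may change between occurrences and never depend on $K$, $L$ or the prior. Spaces are standard Borel, and all model ingredients are jointly measurable.

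## 4 Markov Nested Contextual Causal Bandits

**Definition 1 (Markov NCCB).** An instance is a list of mechanisms $\theta=(P_0,\dots,P_L)$. The root context has law $P_0$. A node at depth $d$ sees its context $c$ and takes one of $A$ actions $a$; write $x=(c,a)$. If $d<L$, its children receive independent contexts from $P_d(\cdot\mid x)$. If $d=L$, it receives a reward in $[0,1]$ from $P_L(\cdot\mid x)$. All contexts, actions and rewards are observed.

This is the subclass of [1] with no shared latent variable and no reward edges from outer levels, with the intermediate outcome integrated out. Their $\Gamma$-SCM and Depth-Grid benchmarks have this graph.

**Definition 2 (Policies and learners).** Under a *nested policy*, each node receives a message from its parent and sees its context. It then draws an action and one message for all its children, using fresh randomness and a rule common to its depth. A *learner* chooses a nested policy $\mu_k$ before episode $k$, using the earlier episodes.

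A message may contain the whole path above the node and any sampled beliefs. NCTS, the legacy hybrids of [1] and per-node resampling are therefore all included. For robustness we also consider *coordinated policies*. These choose all actions at depth $d$ jointly, after seeing all contexts at that depth and everything above it.

Let $V(\mu;\theta)$ be the expected mean reward over the leaves. Backward induction gives an optimal deterministic Markov policy $\pi_\theta$, whose action depends only on depth and context. Write $V^*(\theta)$ for its value. The *regret* of a learner is
$$\sum_{k=1}^K\mathbb E\big[V^*(\theta^*)-V(\mu_k;\theta^*)\big].$$
It is called Bayesian when $\theta^*$ is drawn from a prior. If the learner returns a nested policy $\hat\pi$ after $K$ episodes, its *excess risk* is $\mathbb E[V^*(\theta^*)-V(\hat\pi;\theta^*)]$.

**Assumption 1 (Width $S$).** For each instance and each $1\le d\le L$, there is a measure $\nu_d$ of mass at most $S$ with $P_{d-1}(\cdot\mid x)\le\nu_d$ for every input $x$.

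**Assumption 2 (Dimension $p$).** For each $0\le d\le L$ and $\epsilon\in(0,1]$, the class of possible $P_d$ has an $\epsilon$-net of at most $(2/\epsilon)^p$ kernels in the distance $\sup_x\mathrm{TV}$.

**Remark 1 (Examples).** Let $\Theta_S$ be the class of all instances with $S$ contexts per level and binary rewards. It satisfies Assumption 1 with counting measure, and Assumption 2 with $p$ depending only on $S$ and $A$.

Additive-noise mechanisms $w_d^\top\phi(x)+\mathcal N(0,\sigma^2)$ also qualify when $\|w_d\|\le M$, $\|\phi\|\le1$, $\sigma$ is fixed and the reward is clipped. The upper envelope of their densities has mass at most $S=1+2M/(\sigma\sqrt{2\pi})$. The dimension $p$ depends only on $M/\sigma$ and the number of features.

**Remark 2 (Some structure is necessary).** If the reward may depend arbitrarily on all ancestors, it can hide one good action sequence among $A^L$. An episode tests at most $I^{L-1}$ sequences. For $A>I$, learning then takes exponentially many episodes.

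## 5 SCOUT: Subtree-Confined Occasional Uniform Trials

SCOUT keeps the planning and the posterior update of NCTS, and returns a few subtrees to a uniformly randomising controller.

> **Algorithm 1 (SCOUT).** For episodes $k=1,2,\dots$:
>
> 1. Draw $\theta^{(k)}$ from the posterior and compute $\pi_k=\pi_{\theta^{(k)}}$.
> 2. At each node of depth $d$, toss an independent coin with heads probability $\epsilon_{k,d}=1/\big(2\sqrt k\,d(d+1)\big)$.
> 3. Call a node a *scout* if its own coin or an ancestor's coin shows heads. Scouts act uniformly at random, independently. All other nodes follow $\pi_k$.
> 4. Update the posterior on the completed tree.

A given leaf is a scout with probability at most $1/(2\sqrt k)$. The number of nodes grows exponentially with depth while $\epsilon_{k,d}$ decays polynomially, so scouts are nevertheless plentiful at deep levels. The coin schedule is the same in all three regimes and does not use $K$, $S$ or $p$.

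## 6 Minimax Bound and Depth Regimes

**Theorem 1 (Depth law).** *Fix integers $S,A,I\ge2$. Let $\mathrm{Reg}^*$ and $\mathrm{Exc}^*$ be the minimax regret and excess risk over $\Theta_S$, for learners as in Definition 2. There is $C=C(S,A,I)$ such that, for all $K,L\ge1$,*
$$
\big|\mathrm{Reg}^*-\min\{K,(S-1)\tau(L)\}\big|\le C\sqrt K\log 2K,
$$
$$
\Big|\mathrm{Exc}^*-\min\Big\{1,\frac{(S-1)\tau(L)}K\Big\}\Big|\le \frac{C\log 2K}{\sqrt K}.
$$

**Theorem 2 (Regret of SCOUT and NCTS).** *Let $A,I\ge2$ and let Assumptions 1 and 2 hold, with any real $S\ge1$. There is $C=C(S,A,I,p)$ such that, for every prior and all $K,L\ge1$, the Bayesian regret of SCOUT is at most*
$$(S-1)\tau(L)+C\sqrt K\log 2K.$$
*The Bayesian regret of NCTS is at most $4SAL+C\sqrt K\log 2K$.*

**Theorem 3 (Lower bounds).** *Fix integers $S,A,I\ge2$. There is $C=C(S,A,I)$ such that, for all $K,L\ge1$, each statement below holds under some mechanism-factorised prior on $\Theta_S$.*

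*(i) Every learner has Bayesian regret at least $\min\{K,(S-1)\tau(L)\}-C\sqrt K$.*

*(ii) Every learner that plays a deterministic nested policy in each episode, possibly selected at random, has Bayesian regret at least $\frac12\min\{K,\lfloor L/4\rfloor\}$. This includes NCTS.*

*(iii) With coordinated policies, (i) remains true for $A>I$. For $A=I$ it holds with $\lfloor(S-1)/2\rfloor$ in place of $S-1$.*

*(iv) Every learner has Bayesian regret at least $\sqrt{K/I}/32$.*

**Corollary 4 (Episodes needed).** *In the setting of Theorem 1, fix $\varepsilon\in(0,1)$ and let $L\to\infty$. The least $K$ with $\mathrm{Exc}^*\le\varepsilon$ stays bounded if $A<I$. If $A\ge I$, it equals $(1+o(1))(S-1)\tau(L)/\varepsilon$.*

*Proof sketch.* *(1) Reach of one episode.* Once $b$ levels are understood, about $I^b$ nodes can be steered to depth $b$. Under uniform continuation, about $I^dA^{b-d}$ descendants follow any prescribed course down to depth $d$. This population grows if $A<I$ and runs out near $d=\gamma b$ if $A>I$. If $A=I$, it is critical and lasts exponentially many levels in $b$. The hierarchy thus splits into about $\tau(L)$ blocks.

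*(2) Upper bound.* When enough nodes enter a block through a context, their scouts cover almost everything that any policy can reach from it within the block. Each entry context therefore costs at most about one unit of regret. The first episode pays for one unit in all blocks at once, leaving $S-1$ per block.

*(3) Lower bound.* The root selects one of $S-1$ combination locks, and each lock needs about $\tau(L)$ visits. Appendices A–C give the full proofs. ∎

**Interpreting the bounds.** The worst-case depth cost of NCTS is linear. Changing the exploration rule can reduce it to $(S-1)\tau(L)$ and no further. The excess-risk lower bound applies to every way of turning a log into a policy, including certificate maximisation. The matching upper bound requires control of the logging policy, so it does not improve the certificate of [1] on a fixed log.

## 7 Conclusion

In finite Markov NCCBs, the cost of depth is constant, iterated-logarithmic or logarithmic, according to whether a decision has more children than actions, equally many, or fewer. A small change to NCTS attains the leading coefficient in Bayesian regret.

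The result has three limitations. *(i) Model:* we assume a Markov graph, a single root and common values of $A$ and $I$. The continuous-context bound needs a correctly specified prior and need not be tight for a particular mechanism class. *(ii) Constants:* they are not optimised, the comparison with NCTS concerns deep hierarchies, and we report no experiments. *(iii) Constructiveness:* the worst-case learner of Theorem 1 is obtained from SCOUT through the minimax theorem. The exact critical coefficient for coordinated policies remains open.

## References

[1] T. Woydt and P.-D. Zuercher. Certified policy optimisation for nested causal bandits via PAC-Bayes risk. arXiv:2605.29788, 2026.

[2] I. Osband, D. Russo and B. Van Roy. (More) efficient reinforcement learning via posterior sampling. *NeurIPS*, 2013.

[3] M. Q. Elahi, M. Kocaoglu and M. Ghasemi. Information-directed sampling for causal bandits. arXiv:2607.15577, 2026.

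[4] M. Dimakopoulou and B. Van Roy. Coordinated exploration in concurrent reinforcement learning. *ICML*, 2018.

[5] Y. Du and W. Chen. Branching reinforcement learning. *ICML*, 2022.

[6] J. Huang, J. Chen, L. Zhao, T. Qin, N. Jiang and T.-Y. Liu. Towards deployment-efficient reinforcement learning: lower bound and optimality. *ICLR*, 2022.

[7] Z. Zhang, Y. Jiang, Y. Zhou and X. Ji. Near-optimal regret bounds for multi-batch reinforcement learning. *NeurIPS*, 2022.

[8] W. Dabney, G. Ostrovski and A. Barreto. Temporally-extended $\epsilon$-greedy exploration. *ICLR*, 2021.

[9] T. Xie and N. Jiang. Batch value-function approximation with only realizability. *ICML*, 2021.

[10] T. Xie, D. J. Foster, Y. Bai, N. Jiang and S. M. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.

[11] M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49, 2002.

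[12] Y. Baraud. Tests and estimation strategies associated to some loss functions. *Probability Theory and Related Fields*, 180, 2021.

[13] K. B. Athreya and P. E. Ney. *Branching Processes*. Springer, 1972.

[14] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8, 1958.

## A Full Proof of Theorem 2

**Conventions.** Fix $K$ and the prior. The symbols $P_d$ and $\nu_d$ refer to $\theta^*$. Let $f_d(\cdot\mid x)\in[0,1]$ be the density of $P_d(\cdot\mid x)$ with respect to $\nu_{d+1}$. Densities of context–action pairs are taken with respect to $\nu_d$ times counting measure, which has mass at most $SA$. Put
$$\Delta_{k,d}(x)=\mathrm{TV}\big(P_d(\cdot\mid x),P_d^{\theta^{(k)}}(\cdot\mid x)\big).$$

The symbols $\mathbb P^\pi$ and $\mathbb E^\pi$ refer to one fresh path $x_1,\dots,x_L$ under $\pi$ and $\theta^*$, with everything else held fixed. On such a path, the context $c_d$ has density at most $1$.

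Generate each episode depth by depth, in the order coins, contexts, actions. Let $\mathcal F_{k,d}$ contain $\theta^*$ and everything generated up to and including the depth-$d$ coins of episode $k$. For a node $v$ at that depth, define:

- $q_v\in[0,1]$, the density of its context given $\mathcal F_{k,d}$;
- $\lambda_v$, the law of $x_v$ given $\mathcal F_{k,d}$;
- $y_v$, the context of its first child, or its reward if $d=L$.

Given $\mathcal F_{k,d}$, the pairs $(x_v,y_v)$ are independent. At depth $0$ we use one dummy node per episode, whose output is the root context. Let $\Lambda_{k,d}$ be the sum of $\lambda_v$ over all depth-$d$ nodes of the episodes before $k$.

### A.1 Step 1: Posterior Concentration

**Lemma 5.** *For $k\le K$ and $0\le d\le L$,*
$$\mathbb E\int\Delta_{k,d}^2\,d\Lambda_{k,d}\le4p\log(2KN_d)+8.$$

*Proof.* Put $n=KN_d$. Take a $1/n$-net of size at most $(2n)^p$, with a fixed assignment of mechanisms to net points. For net points $Q,Q'$, let $\delta(x)=\mathrm{TV}(Q(\cdot\mid x),Q'(\cdot\mid x))$. Let $s(x,y)$ be one half of the sign of the density of $Q'-Q$ with respect to $Q+Q'$. Then $Q's-Qs=\delta$. Define
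$$\psi(x,y)=\delta(x)\Big(s(x,y)-\tfrac12(Qs+Q's)(x)\Big).$$
Exchanging $Q$ and $Q'$ changes the sign of $\psi$.

Let $Q$ be the net point of $P_d$, and fix $Q'$. Under $y\sim P_d(\cdot\mid x)$, the variable $\psi$ has mean at most $1/n-\delta^2/2$ and lies in an interval of length $\delta$. Hoeffding's lemma gives
$$\mathbb E[e^\psi\mid x]\le e^{1/n-3\delta^2/8}\le e^{1/n}(1-\delta^2/4).$$
Average over $x\sim\lambda_v$ and multiply over the at most $n$ earlier nodes. It follows that
$$Z(Q')=\sum_v\psi(x_v,y_v)+\tfrac14\int\delta^2\,d\Lambda_{k,d}$$
satisfies $\mathbb Ee^{Z(Q')}\le e$. Hence $\mathbb E\max_{Q'}Z(Q')\le1+p\log 2n$.

Now take $Q'$ to be the net point of the sampled mechanism. Given the history, $Q$ and $Q'$ are exchangeable, so $\sum_v\psi$ has mean zero. Thus $\mathbb E\int\delta^2d\Lambda_{k,d}\le4+4p\log 2n$. Finally, $\Delta_{k,d}^2\le\delta^2+4/n$, and $\Lambda_{k,d}$ has mass at most $n$. ∎

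### A.2 Step 2: Cost of a Single Level

**Lemma 6.** *We have $\sum_{k\le K}\mathbb E\Delta_{k,0}\le C\sqrt K\log 2K$. For $1\le d\le L$,*
$$\mathbb E\sum_{k\le K}\mathbb E^{\pi_k}\Delta_{k,d}(x_d)\le4SA+C\sqrt{Kd/N_d}\,\log 2K.$$

*Proof.* The first claim follows from Lemma 5, since $\Lambda_{k,0}$ has mass $k-1$.

For the second, let $w_k\in[0,1]$ be the density of $N_d^{-1}\sum_v\lambda_v$ in episode $k$. Put $W_k=\sum_{k'<k}w_{k'}$, the density of $\Lambda_{k,d}/N_d$. A given path has no heads with probability at least $1/2$. The left side is therefore at most $2\,\mathbb E\sum_k\int\Delta_{k,d}w_k$. Pointwise,
$$\sum_{k:W_k<1}w_k\le2,\qquad\sum_{k:W_k\ge1}\frac{w_k^2}{W_k}\le2\sum_{k:W_k\ge1}\log\frac{W_{k+1}}{W_k}\le2\log K.$$
By Cauchy–Schwarz, the left side is at most
$$4SA+2\sqrt{2SA\log K}\,\Big(\sum_k\frac1{N_d}\,\mathbb E\int\Delta_{k,d}^2\,d\Lambda_{k,d}\Big)^{1/2}.$$
Apply Lemma 5. ∎

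Since $I\ge2$, the series $\sum_d\sqrt{d/N_d}$ converges. Only the term $4SA$ accumulates with depth. The next three steps remove it below depth $O(\log 2K)$.

### A.3 Step 3: Block Decomposition

Let $b_1=D=\lceil C_0\log 2K\rceil$, for a large constant $C_0$. Given $b_j$, let $b_{j+1}$ be the least $d\ge b_j$ at which
$$I^{d-1}A^{b_j-d}\ge4(Kd)^{11}\tag{2}$$
fails, or $\infty$ if there is none. Block $j$ consists of the depths $d\le L$ with $b_j\le d<b_{j+1}$. The blocks are used only in the analysis.

**Lemma 7.** *For large enough $C_0$, the sequence $(b_j)$ is strictly increasing, and the number $J$ of indices with $b_j\le L$ is at most $\tau(L)+C$.*

*Proof.* For $b\ge D$,
$$\log(2Kb)\le D/C_0+\sqrt b\le\omega\sqrt{Db}\le\omega b,\tag{3}$$
where $\omega=C_0^{-1}+D^{-1/2}$ is arbitrarily small for large $C_0$, uniformly in $K$.

*Case $A<I$.* The left side of (2) is at least $(I/A)^{d-1}$. By (3), condition (2) holds for every $d\ge D$. Thus $J\le1$.

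*Case $A=I$.* By (3),
$$b_{j+1}>K^{-1}(I^{b_j-1}/4)^{1/11}\ge2^{b_j/20}.$$
For $D\ge240$, the numbers $z_j=b_j/40$ satisfy $z_{j+1}\ge2^{z_j}$. Hence $J\le\log^*L$.

*Case $A>I$.* Failure of (2) at $d=b_{j+1}$ means
$$d\log(A/I)>b_j\log A-\log(4I)-11\log(Kd).$$
Either $d\ge\gamma b_j$, or $\log(Kd)\le\log(K\gamma b_j)$. In both cases $b_{j+1}\ge\gamma b_j-C_1\log(2Kb_j)$, where $C_1$ depends only on $A$ and $I$. By (3),
$$b_{j+1}\ge\gamma b_j-\tfrac{\gamma-1}2\sqrt{Db_j}\ge\tfrac{\gamma+1}2\,b_j.$$
This geometric growth gives $\sum_j\sqrt{D/b_j}\le C$. The first inequality also gives $b_{j+1}/b_j\ge\gamma\exp(-\sqrt{D/b_j})$. Therefore $b_j\ge e^{-C}\gamma^{j-1}$, which proves the claim. ∎

### A.4 Step 4: One Episode Covers a Block

Fix an episode $k\le K$ and a block $j$, and write $b=b_j$. Summing over nodes of this episode, define
$$\alpha_{k,j}=\frac1{N_b}\sum_{v\text{ at depth }b}q_v,\qquad U_d=\sum_{\text{scouts }v\text{ at depth }d}q_v.$$
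The episode *opens* the entry contexts in $G=\{\alpha_{k,j}\ge(Kb)^{-2}\}$. It *covers* a context $c$ at depth $d$ if $U_d(c)\ge(Kd)^5$.

**Lemma 8.** *There is a random variable $\zeta_{k,j}$ with $\mathbb E\zeta_{k,j}\le C\sum_{d\in\text{block }j}(Kd)^{-2}$ such that, simultaneously for all deterministic Markov $\pi$,*
$$\mathbb P^\pi\big(c_b\in G,\text{ and some }c_d\text{ in block }j\text{ is not covered by episode }k\big)\le\zeta_{k,j}.$$

*Proof.* We use one elementary fact. Let $Y$ be a sum of independent $[0,h]$-valued variables, with mean $m$, and let $0\le g\le\min\{1,m\}$. Then
$$\mathbb E(g-Y)_+\le\sqrt h.\tag{4}$$
Indeed, for $m>0$ we have $(g-Y)_+\le(g/m)|m-Y|$, while $\operatorname{Var}Y\le hm$ and $g^2\le m$.

For $d$ in the block, put
$$n_d=\tfrac14(Kb)^{-4}I^{d-1}A^{b-d},\qquad u_d=\min\{1,U_d/n_d\}.$$
By (2), $n_d\ge(Kd)^7$. In particular, $u_d\le(Kd)^{-2}$ on uncovered contexts. Define
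$$g_b=\mathbf 1_G,\qquad g_{d+1}(c')=\min\Big\{1,\int u_d(c)\sum_af_d(c'\mid c,a)\,\nu_d(dc)\Big\},$$
and let $e_d=\int(g_d-u_d)_+\,d\nu_d$. None of these quantities depends on $\pi$.

*(i) The errors $e_d$ are small.* Condition on everything before the depth-$b$ coins, and fix $c\in G$. The nodes whose own coin shows heads contribute to $U_b(c)/n_b$ a sum of independent $[0,1/n_b]$-valued terms. Its mean is $\epsilon_{k,b}N_b\alpha_{k,j}(c)/n_b\ge1$, because $\epsilon_{k,b}\ge\frac14(Kb)^{-2}$. By (4), $\mathbb Ee_b\le S/\sqrt{n_b}$.

Next condition on $\mathcal F_{k,d}$. All children of scouts are scouts, and $n_{d+1}=n_dI/A$. Therefore
$$\frac{U_{d+1}(c')}{n_{d+1}}\ge\frac A{n_d}\sum_{\text{scouts }v\text{ at depth }d}f_d(c'\mid x_v).$$
The terms on the right are independent and lie in $[0,A/n_d]$. Since scouts act uniformly, their sum has mean
$$\int\frac{U_d(c)}{n_d}\sum_af_d(c'\mid c,a)\,\nu_d(dc)\ge g_{d+1}(c').$$
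By (4), $\mathbb Ee_{d+1}\le S\sqrt{A/n_d}=S\sqrt{I/n_{d+1}}$. Hence $\mathbb Ee_d\le C(Kd)^{-2}$ throughout the block.

*(ii) The errors control every policy.* Fix $\pi$. Let $\rho_d$ be the density of $c_d$ restricted to the event that $c_b\in G$ and $c_b,\dots,c_{d-1}$ are covered. Put
$$X_d=\int(\rho_d-u_d)_+\,d\nu_d,\qquad\kappa_d=\int_{\text{uncovered}}\rho_d\,d\nu_d.$$
The probability in the lemma is $\sum_d\kappa_d$. Since $\rho_b\le\mathbf 1_G$, we have $X_b\le e_b$. Also,
$$\kappa_d\le\int_{\text{uncovered}}(\rho_d-u_d)_+\,d\nu_d+S(Kd)^{-2}.$$

On covered contexts, split $\rho_d$ into $\min\{\rho_d,u_d\}$ and $(\rho_d-u_d)_+$, and push both parts forward under $\pi$. The first part has mass at most $1$, so its image has density at most $1$. That density is also bounded by the integral defining $g_{d+1}$, because the sum over $a$ includes the action of $\pi$. The second part keeps its mass. Thus
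$$X_{d+1}\le e_{d+1}+\int_{\text{covered}}(\rho_d-u_d)_+\,d\nu_d.$$
Adding the last two displays and telescoping gives
$$\sum_d\kappa_d\le\zeta_{k,j}:=\sum_{d\in\text{block }j}\big(e_d+S(Kd)^{-2}\big).\qquad∎$$

### A.5 Step 5: Cost of Unopened Entries

Let $H_{k,j}$ be the set of contexts at depth $b_j$ that no episode before $k$ has opened.

**Lemma 9.** *For every block $j$, almost surely,*
$$\sum_{k=2}^K\int_{H_{k,j}}\alpha_{k,j}\,d\nu_{b_j}\le S-1+S/b_j^2.$$

*Proof.* Fix $c$ and sum $\alpha_{k,j}(c)$ over the episodes $k\ge1$ with $c\in H_{k,j}$. The episode that first opens $c$ contributes at most $1$. Every other one contributes less than $(Kb_j)^{-2}$. Integrating over $c$ gives a total of at most $S(1+b_j^{-2})$. In episode $1$ every context is unopened, so that episode contributes exactly $1$. ∎

### A.6 Step 6: Summing the Regret

Episode $1$ costs at most $1$. Fix $k\ge2$. Posterior sampling gives $\mathbb EV^*(\theta^*)=\mathbb EV(\pi_k;\theta^{(k)})$, and scouts change the value by at most $1/(2\sqrt k)$. The expected regret of episode $k$ is therefore at most
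$$\frac1{2\sqrt k}+\mathbb E\big[V(\pi_k;\theta^{(k)})-V(\pi_k;\theta^*)\big].$$

For $d\ge D$, let $B_d$ be the set of contexts at depth $d$ that no episode before $k$ has covered. For $d<D$, let $B_d$ be empty. Couple the paths of $\pi_k$ under the two parameters maximally at each step, and classify their first disagreement by whether it is drawn from a context in $B_d$. This gives
$$
V(\pi_k;\theta^{(k)})-V(\pi_k;\theta^*)\le\Delta_{k,0}+\sum_{d=1}^L\mathbb E^{\pi_k}\big[\Delta_{k,d}(x_d)\mathbf 1\{c_d\notin B_d\}\big]+\mathbb P^{\pi_k}(\exists d:c_d\in B_d).\tag{5}
$$

*Depths below $D$ in index.* By Lemma 6, the terms with $d<D$ contribute at most $4SAD+C\sqrt K\log 2K\le C\sqrt K\log 2K$ over all episodes.

*Covered contexts.* Let $d\ge D$ and $c\notin B_d$. The density of $\Lambda_{k,d}$ at $(c,a)$ is at least $(Kd)^5/A$ for every $a$. By Jensen's inequality, the depth-$d$ term of (5) is at most
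$$\Big(A(Kd)^{-5}\int\Delta_{k,d}^2\,d\Lambda_{k,d}\Big)^{1/2}.$$
Lemma 5 bounds its expectation by $C(Kd)^{-2}$. These bounds sum to at most $C$ over $k$ and $d$.

*Uncovered contexts.* A path that meets $B_d$ in block $j$ enters that block either through $H_{k,j}$ or through a context opened by some episode $k'<k$. By Lemma 8,
$$\mathbb P^{\pi_k}(\exists d:c_d\in B_d)\le\mathbb P^{\pi_k}(\exists j:c_{b_j}\in H_{k,j})+\sum_{k'<k}\sum_j\zeta_{k',j}.$$
The double sum has expectation at most $C/K$. To bound the first term, couple the path of $\pi_k$ with a fixed branch of episode $k$. They differ with probability at most $1/(2\sqrt k)$. The first term thus has expectation at most
$$\frac1{2\sqrt k}+\sum_j\mathbb E\int_{H_{k,j}}\alpha_{k,j}\,d\nu_{b_j}.$$
By Lemma 9, the total over $k\ge2$ is at most $(S-1)J+C\sqrt K$. Lemma 7 completes the bound for SCOUT.

For NCTS, the proofs of Lemmas 5 and 6 apply with no coins. Take every $B_d$ empty in (5) and use Lemma 6 at all depths. ∎

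## B Full Proof of Theorem 3

### B.1 Step 1: Parallel Locks

Use $m=S-1$ contexts, called *lanes*, and one absorbing dead context. The root lies in a uniformly random lane. Each lane has a secret action, its *key*, at each depth. The keys are independent and uniform, so the prior factorises over mechanisms.

A node in a lane is *live*. If it plays the key, its children stay in the lane; otherwise they are dead. A leaf earns $1$ if it is live and plays the key, and $0$ otherwise. Thus $V^*=1$.

For coordinated policies with $A=I$, we use $m=\lfloor(S-1)/2\rfloor$ *doubled lanes* instead; there is nothing to prove if $m=0$. A doubled lane has two contexts, and each live node receives one of them independently and uniformly. The two contexts have independent keys at every depth.

The *frontier* of a lane is the largest depth at which it has had a live node, initially $0$. Given everything observed, its keys beyond the frontier remain independent and uniform. An episode can earn reward only if the frontier of its lane equals $L$ afterwards.

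### B.2 Step 2: Progress in One Visit

**Lemma 10.** *Suppose a visit moves the frontier of a lane from $F$ to $F'$. Conditionally on the past, for every integer $t\ge1$,*
$$\mathbb P(F'>F+t)\le\begin{cases}I^F(I/A)^t,&A>I,\\ CI^F/\sqrt t,&A=I.\end{cases}$$
*This holds for nested policies. It also holds for coordinated policies, with doubled lanes when $A=I$.*

*Proof.* Assume $F+t<L$, since otherwise the probability is zero. Let $X_s$ be the number of live nodes at depth $F+1+s$. Then $X_0\le I^F$, and we must bound $\mathbb P(X_t>0)$. At each of these depths, the actions are chosen independently of that depth's keys. Hence $(A/I)^sX_s$ is a martingale, which proves the case $A>I$.

*Nested policies, $A=I$.* Let $h_s$ be the supremum, over depths, policies and incoming messages, of the probability that a live node has a live descendant $s$ levels below it. The probability includes independent uniform keys from that node downwards, and $h_0=1$.

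The node plays its key with probability $1/A$. Given its outgoing message and the deeper keys $z$, its children succeed independently with a common probability $u(z)$, where $\mathbb Eu(z)\le h_s$. By concavity,
$$h_{s+1}\le\frac{1-(1-h_s)^I}{A}\le h_s-\frac{h_s^2}2.$$
The second inequality uses $1-(1-h)^I\le Ih-(I-1)h^2$. Thus $h_t\le2/(t+2)$. A union bound over the nodes at depth $F+1$ finishes this case.

*Coordinated policies, $A=I$.* Suppose $X_s>0$. With probability at least $1/2$, the number of live nodes in the lane's first context is not divisible by $A$; to see this, condition on the contexts of all but one node. On that event, the action counts in the first context cannot all be equal. Given the second key, some value of the first key then makes $X_{s+1}\ne X_s$. So the integer-valued martingale $X_s$ has conditional variance at least $1/(2A)$ while it is positive.

Condition on $X_0$, and assume $X_0<\sqrt t$, since otherwise the claim is trivial. Let $T$ be the minimum of $t$ and the exit time from $(0,\sqrt t)$. Then $X_T\le I\sqrt t$, and optional stopping gives
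$$\frac{\mathbb ET}{2A}\le\mathbb EX_T^2\le I\sqrt t\,X_0.$$
Therefore $\mathbb P(X_t>0)\le\mathbb P(X_T\ge\sqrt t)+\mathbb P(T=t)\le(1+2AI)X_0/\sqrt t$. ∎

### B.3 Step 3: Visits Needed per Lane

Let $F_i$ be the frontier of a fixed lane after its $i$-th visit. Continue the interaction with uniform actions after the learner stops, so that every $F_i$ is defined.

**Lemma 11.** *If $A\ge I$, then $\mathbb P(F_i=L)\le Cr^{\,i-\tau(L)}$ for all $i\ge0$, where $r=\gamma$ if $A>I$ and $r=2$ if $A=I$.*

*Proof.* For $A>I$, Lemma 10 gives
$$\mathbb E[F'-F\mid\text{past}]\le\sum_{t\ge0}\min\{1,I^F(I/A)^t\}\le\frac{F\log I}{\log(A/I)}+C=(\gamma-1)F+C.$$
Hence $\mathbb EF_i\le C\gamma^i$. Apply Markov's inequality with $L=\gamma^{\tau(L)}$.

For $A=I$, set $t_0=1$ and $t_{n+1}=I^{4t_n}$. If $F\le t_n$, Lemma 10 gives
$$\mathbb P(F'>t_{n+1})\le\frac{CI^{t_n}}{\sqrt{t_{n+1}-t_n}}\le C2^{-n}.$$
For $i\le n$, start from $F_0=0\le t_{n-i}$ and take a union bound over the $i$ visits. This yields $\mathbb P(F_i>t_n)\le C2^{i-n}$.

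The numbers $z_n=8t_n\log_2I$ satisfy $z_{n+1}\le2^{z_n}$. So $\log^*t_n\le n+C_2$ for an integer $C_2$ depending only on $I$. Choosing $n=\log^*L-C_2-1$ gives $t_n<L$ and proves the claim for $0\le i\le n$. For $i>n$ the claim is trivial after increasing $C$. ∎

### B.4 Step 4: Regret

*Parts (i) and (iii).* There is nothing to prove if $A<I$. Otherwise, let $M\sim\mathrm{Bin}(K,1/m)$ count the visits to a given lane. Its $i$-th visit earns nothing if $F_i<L$. The Bayesian regret is therefore at least the sum over lanes of
$$\mathbb E\min\{M,\lfloor\tau(L)\rfloor\}-\sum_{i\le\tau(L)}\mathbb P(F_i=L)\ge\min\{K/m,\tau(L)\}-\sqrt K-C.$$
Here we used $\mathbb E|M-K/m|\le\sqrt K$ and Lemma 11. Summing over the $m$ lanes proves both parts.

*Part (ii).* Use ordinary lanes. Under a deterministic nested policy, all nodes at one depth receive the same message and context, so they play the same action. Hence $\mathbb P(F'>F+t)\le A^{-t}$ for $t\ge0$, and a frontier advances by at most $2$ per episode in expectation.

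After $k$ episodes, the sum of all frontiers has mean at most $2k$. The expected mean reward of episode $k$ is thus at most $2k/L$, which is at most $1/2$ for $k\le L/4$.

*Part (iv).* Fix the root context. Under root action $1$, each child of the root is independently *good* with probability $\frac12\pm\eta$, where the sign is uniform and $\eta=1/(8\sqrt{KI})$. Under every other action the probability is $\frac12$. Descendants inherit the context, and exactly the good leaves earn $1$. If $L=1$, use these probabilities for the reward itself.

The KL divergence between the two laws of the data is at most $16KI\eta^2=1/4$. By Pinsker's inequality, their total variation is at most $1/2$. In each episode the root action is therefore suboptimal with probability at least $1/4$, at cost $\eta$. The Bayesian regret is at least $K\eta/4=\sqrt{K/I}/32$. ∎

## C Proofs of Theorem 1 and Corollary 4

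**Upper bounds.** On $\Theta_S$, in each episode SCOUT selects one of finitely many nested policies and observes one of finitely many outcomes. For every prior, it is therefore a mixture of the same finite set of deterministic selection rules.

When the minimising player has finitely many pure strategies and payoffs are bounded, the minimax theorem [14] equates the minimax value with the supremum of the Bayes values over finitely supported priors. Theorem 2 thus gives one learner whose regret is at most $(S-1)\tau(L)+C\sqrt K\log 2K$ on every instance.

Returning the policy of a uniformly random episode gives excess risk equal to this regret divided by $K$. Trivially, $\mathrm{Reg}^*\le K$ and $\mathrm{Exc}^*\le1$.

**Lower bounds.** The regret bound is Theorem 3(i). For the excess risk, put
$$u=\sqrt{K\log 2K},\qquad q=\min\Big\{\frac1{S-1},\frac{(\tau(L)-2u)_+}K\Big\}.$$
Modify the locks so that the root enters each lane with probability $q$ and is otherwise dead. Then
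$$V^*=(S-1)q\ge\min\Big\{1,\frac{(S-1)\tau(L)}K\Big\}-\frac{2(S-1)u}K.$$
If $q=0$, the claim follows because excess risk is non-negative.

Otherwise, regard the returned policy $\hat\pi$ as played in episode $K+1$. Lemmas 10 and 11 are unaffected by the new root law. By Hoeffding's inequality, a given lane receives more than $\tau(L)-u$ visits in the first $K$ episodes with probability at most $e^{-2u^2/K}\le1/K$.

If it receives no more than that, a reward in that lane in episode $K+1$ requires $F_i=L$ for $i=\lfloor\tau(L)-u\rfloor+1$. By Lemma 11, this has probability at most $Cr^{1-u}\le C/K$. Summing over lanes gives $\mathbb EV(\hat\pi;\theta^*)\le C/K$, which proves Theorem 1. ∎

**Proof of Corollary 4.** For $A<I$, Theorem 1 bounds $\mathrm{Exc}^*$ by $C\log(2K)/\sqrt K$, independently of $L$.

For $A\ge I$, we have $\tau(L)\to\infty$. Fix $\beta>0$ and take $K=\lfloor\beta(S-1)\tau(L)/\varepsilon\rfloor$. Theorem 1 gives $\mathrm{Exc}^*\to\min\{1,\varepsilon/\beta\}$. This limit exceeds $\varepsilon$ for $\beta<1$ and is below $\varepsilon$ for $\beta>1$. Since $\mathrm{Exc}^*$ is non-increasing in $K$, the claim follows. ∎
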